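# Who Owns the Chain After the Race? Home Advantage and Stake Collapse under 2-Prop

Claude

*Autonomous unpublished manuscript*

## Abstract

The mechanism 2-Prop of Rasheed, Desai and Gujar deters late block proposals by letting two proposers race and splitting the reward according to which block each attestor saw first. Attestors are sampled by stake, so past winners judge future races. We ask where the stake ends up. In our model, validators sit at $N$ sites, latencies are independent and bounded by the attestation deadline, everyone proposes promptly, and a constant reward is restaked in each slot. Our only geometric assumption is *home advantage*: a local block is more likely than not to reach an attestor before a remote one.

We prove that on every such network, one site's share of the stake tends to one almost surely. For $N\ge3$ and large initial stake, we determine within a factor of four the longest time, measured in logarithmic stake growth, for which a network can avoid a majority site. The collapse persists under every symmetric monotone rule for rewarding two proposers by vote count, except the equal split. It also persists for any number of proposers when local latency is stochastically smallest. Finally, we give a repair. With at least three proposers and voters drawn from a fixed distribution, the shares on any network with distinguishable sites converge almost surely to a limit that does not depend on the initial allocation. On homogeneous networks this limit is the voter distribution.

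## 1 Introduction

**Timing Games and 2-Prop.** A block proposer who waits collects more fees and more maximal extractable value (MEV), at the expense of the next proposer [2]. Rasheed, Desai and Gujar [1] counter this with competition. In their mechanism, 2-Prop, each slot has two proposers and each attestor votes for the block it received first. When both blocks reach a quorum, a coin picks one, and its reward is divided in proportion to the votes. They show that prompt proposal is a Nash equilibrium for homogeneous proposers under conditions on the latency density, and they examine heterogeneous proposers numerically.

**Why the Long Run Matters.** One motivation in [1] is that timing games centralize the validator set. The analysis there concerns one slot, with given latency distributions. But a proposer's latency to a random attestor depends on where the stake is, and the stake depends on earlier rewards. This suggests a question:

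> Suppose 2-Prop works as intended and nobody ever delays. Is there a network on which the stake stays decentralized?

With one prompt proposer per slot, the shares are martingales and no site vanishes. For 2-Prop one might hope for the same on a symmetric network, or on one where different sites are close to different attestors. We show that home advantage alone rules this out.

**Challenges.** Whether site $u$ beats site $v$ depends on the stake at every other site. These comparisons need not be transitive, and the largest site can shrink. We know of no Lyapunov function for a general network. Standard results exclude convergence of an urn to a linearly unstable point or periodic orbit [10, 11], but here we have no description of the possible limit sets.

**Our Approach.** We follow probability mass instead of individual trajectories. For the mean dynamics in logarithmic coordinates, the contributions of third sites to the divergence cancel. What remains is home advantage, which expands volume. We prove a discrete version of this expansion for the random stake process. The probability of each decentralized state then decays faster than the number of such states can compensate.

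**Contributions.** In the model of Section 2, with prompt proposals and full restaking, we prove the following.

1. On every network with home advantage, 2-Prop leads almost surely to monopoly, with an explicit tail bound (Theorem 1).
2. Let $S$ be the initial stake, $\rho$ the fraction of rewards allocated by votes, and $h$ the home advantage. For $N\ge3$ and $S\to\infty$, the worst-case logarithmic stake growth before a majority forms is $\Theta(N\ln S/(\rho h))$ (Theorem 2).
3. No other symmetric monotone vote-count rule for two proposers avoids monopoly, except the equal split. Under strong home advantage, adding proposers does not avoid it either (Theorem 3).
4. With a fixed jury, at least three proposers and distinguishable sites, the shares converge to a unique equilibrium. On homogeneous networks this is the jury distribution (Theorem 4).

The closest earlier result is that of Babel, Milionis and Xue [4], who characterize the pure equilibria of a different, static location game on a line. Our results concern the dynamics, and the collapse requires neither symmetric latencies nor a triangle inequality.

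**Organization of the paper.** Section 2 sets up the model, and Section 3 introduces the main tool and the repair. Section 4 contains the analysis and Section 5 discusses its scope. Section 6 reviews earlier work and Section 7 concludes. The longer proofs are in Appendix A.

## 2 The Model and Preliminaries

### 2.1 Blockchain

**Stake.** There are $N\ge2$ *sites*, such as regions or data centers, each hosting many validators. The unit of stake is the total reward of one slot. After $\ell$ slots, site $u$ holds $Z_u^\ell$. We assume $Z^0_u\ge1$ for all $u$, and write
$$S=\sum_uZ_u^0,\qquad s_\ell=S+\ell,\qquad x^\ell=Z^\ell/s_\ell,\qquad t(\ell)=\ln(s_\ell/S).$$
The share vector $x^\ell$ lies in the simplex with vertices $e_1,\dots,e_N$. *Monopoly* is the event that $x^\ell$ converges to a vertex. Let $T_\theta$ be the first $\ell$ with $\max_ux_u^\ell>\theta$.

**A slot.** The sites of $m$ proposers and $n$ attestors are drawn independently from the current share vector. Every attestor votes for the block it receives first, and $Y_i$ is the number of votes for proposer $P_i$. A block qualifies if a quorum receives it by the deadline $\tau_1$. A uniformly random qualifying block is confirmed, and a proposer whose block does not qualify gets nothing.

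**Rewards.** A fraction $\rho\in(0,1]$ of the reward is allocated by votes. When all blocks qualify, $P_i$ receives $\rho Y_i/n$. For $m=2$ this is 2-Prop, and for general $m\ge2$ we call it $m$-Prop.

The remaining $1-\rho$ is divided among the $m+n$ seats independently of sites and latencies. This covers attestation rewards and a fixed reward for the confirmed block. All payments are multiples of $1/Q$ for some fixed integer $Q$, and are restaked at the recipient's site.

We also consider other rules for two proposers.

**Definition 1 (Sharing rule).** A *sharing rule* is a nondecreasing map $\varphi:\{0,\dots,n\}\to[0,1]\cap\mathbb Q$ with $\varphi(k)+\varphi(n-k)=1$. It pays $\rho\varphi(Y_i)$ to $P_i$.

Examples are the proportional rule, the majority rule and the equal split, which are the three options considered in [1].

### 2.2 Network Model

The latency from a proposer at $u$ to a voter at $w$ has density $f_{uw}$ and survival function $\bar F_{uw}$. Given the sites, all latencies are independent. As in Theorem 1 of [1], the densities are supported in $[0,\tau_1]$, so prompt blocks always qualify. Integrals without limits are over $[0,\tau_1]$.

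A block from $u$ beats a block from $v$ at site $w$ with probability
$$\pi^w_{uv}=\int f_{uw}\bar F_{vw},\qquad\text{where }\ \pi^w_{uv}+\pi^w_{vu}=1 .$$

**Definition 2 (Home advantage).** A network has *home advantage* if
$$h:=\min_{u\ne v}\,(2\pi^u_{uv}-1)>0 .$$
The advantage is *strong* if, in addition, $\bar F_{ww}\le\bar F_{uw}$ pointwise for all $u,w$.

We use three further terms.

- A network is *equidistant* if all the $f_{ww}$ equal one density and all the $f_{uw}$ with $u\neq w$ equal another.
- It is *homogeneous for* a distribution $y$ if $f_{uw}=f_{wu}$ and $\sum_wy_wf_{uw}$ does not depend on $u$. Every proposer then has the same latency density to a voter drawn from $y$.
- Its sites are *distinguishable* if no nonzero $b\in\mathbb R^N$ satisfies $\sum_ub_uf_{uw}=0$ almost everywhere for every $w$.

### 2.3 Latency Game

In the one-slot Latency Game of [1], a delay $\delta$ multiplies the value of a block by $1+c\delta/\tau_1$, where $0\le c\le1$. We assume throughout that all delays are zero. On a large class of networks this is an equilibrium however the stake evolves.

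**Lemma 1.** *If every $f_{uw}$ is nonincreasing on $[0,\tau_1]$, then prompt proposal is a Nash equilibrium of $m$-Prop for all locations of proposers and voters.*

*Proof.* We have $\bar F_{uw}\le\tau_1f_{uw}$, so $\bar F_{uw}(a+\delta)\le e^{-\delta/\tau_1}\bar F_{uw}(a)$ for $a,\delta\ge0$. Against prompt rivals, a delay $\delta$ therefore multiplies the probability of winning each vote by at most $e^{-\delta/\tau_1}$. If the delayed block qualifies, the expected value of the confirmed block is multiplied by $1+c\delta/(m\tau_1)\le e^{\delta/\tau_1}$. Otherwise the deviator gets nothing. ∎

For example, let the latency from $u$ to $w$ be uniform on $[0,d_{uw}]$, for any matrix with $0<d_{ww}<d_{uw}\le\tau_1$ whenever $u\ne w$. Lemma 1 applies, and the network has strong home advantage. Its sites are distinguishable, because $f_{ww}$ is the only density into $w$ that jumps at $d_{ww}$.

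## 3 Our Approach

### 3.1 Committee Schemes and Their Divergence

**Definition 3 (Committee scheme).** A *committee scheme* of size $r$ draws sites $\sigma=(\sigma_1,\dots,\sigma_r)$ independently from $x$. It then adds to the stake a vector $\Delta\in\frac1Q\mathbb Z_{\ge0}^N$ with coordinate sum one. The conditional law $\kappa(\cdot\mid\sigma)$ of $\Delta$ depends only on $\sigma$, and $\Delta_u=0$ unless $u$ occurs in $\sigma$.

All the mechanisms above are committee schemes with $r=m+n$. Let $k_u$ be the number of occurrences of $u$ in $\sigma$, and put $x^\sigma=\prod_ux_u^{k_u}$. The *yield* of site $u$ is
$$g_u(x)=\frac{\mathbb E_x[\Delta_u]}{x_u}=\sum_{\sigma:\,k_u\ge1}\frac{x^\sigma}{x_u}\,\mathbb E[\Delta_u\mid\sigma].$$
The last expression is a homogeneous polynomial of degree $r-1$, so it also defines $g_u$ on the boundary. On the simplex $x\cdot g(x)=1$, and
$$\mathbb E[x_u^{\ell+1}-x_u^\ell\mid Z^\ell]=\frac{x_u^\ell\,(g_u(x^\ell)-1)}{s_{\ell+1}}.\tag{1}$$

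**Definition 4 (Divergence).** The *divergence* of a scheme is
$$D(x)=\sum_ux_u\,\frac{d}{d\eta}\,g_u\big(x+\eta(e_u-x)\big)\Big|_{\eta=0}.$$

It measures how much a site's yield rises, on average, when stake is moved to that site. It depends only on the values of $g$ on the simplex. Euler's identity $x\cdot\nabla g_u=(r-1)g_u$ gives, at interior points,
$$D(x)=\sum_u\frac{\mathbb E_x[(k_u-1)\Delta_u]}{x_u}-(r-1).\tag{2}$$

### 3.2 Proposed Solution: A Fixed Jury

In *fixed-jury $m$-Prop*, proposers and attestors are still sampled by current stake, and the attestors still decide which blocks qualify. The first-seen votes, however, come from $n$ jurors drawn independently from a fixed distribution $y$ with full support. Jurors receive no part of the reward.

The protocol need not know anyone's location. It can, for instance, sample jurors from a frozen snapshot of the stake.

## 4 Analysis of the Stake Process

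### 4.1 Basic Results

Fix a committee scheme of size $r$, with transition probabilities $P(Z',Z)$. Let $\Lambda_\ell$ be the set of points of $Z^0+\frac1Q\mathbb Z_{\ge0}^N$ with coordinate sum $s_\ell$. Define
$$\nu(Z)=\frac{\sum_uZ_u}{\prod_uZ_u}.$$
This weight is a discrete version of volume in logarithmic coordinates.

**Lemma 2 (Discrete Liouville inequality).** *For $\ell\ge1$, $Z\in\Lambda_\ell$ and $s=s_\ell$,*
$$\sum_{Z'\in\Lambda_{\ell-1}}\nu(Z')P(Z',Z)\le\nu(Z)\exp\Big(-\frac{D(Z/s)}{s}+\frac{r^4}{s^2}\Big).$$

The error term is uniform up to the boundary of the simplex. This matters because some sites may nearly vanish while others are still competing.

**Lemma 3 (Escape).** *Suppose $D\ge\beta$ on $\{x:\max_ux_u\le\theta\}$, where $0<\beta\le1$. Then*
$$\Pr(T_\theta>\ell)\le e^{(r^4+1)/S}\,\big[QS(1+\ln s_\ell)\big]^{N-1}e^{-\beta t(\ell)}.$$
*In particular, $T_\theta<\infty$ almost surely.*

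Both lemmas are proved in Appendix A.1.

**Lemma 4 (Monopoly criterion).** *Suppose $D>0$ at every point of the simplex other than the vertices, and $g_v(e_w)<1$ for all $v\ne w$. Then monopoly occurs almost surely, and each site is the winner with positive probability.*

*Proof.* By continuity there are $\eta,\gamma\in(0,1/2)$ such that $g_v(x)\le1-\gamma$ whenever $v\ne w$ and $x_w\ge1-\eta$. Fix $\varepsilon\in(0,1)$. Put $\xi_\ell=1-x_w^\ell$, start from any state with $\xi\le\varepsilon\eta$, and stop when $\xi>\eta$.

By (1), the drift of $\xi_\ell$ before stopping is at most $-\gamma\xi_\ell/s_{\ell+1}$. The stopped process is thus a nonnegative supermartingale. By the maximal inequality, it stops with probability at most $\varepsilon$. On the event that it never stops, almost surely $\xi_\ell$ converges and $\sum_\ell\xi_\ell/s_{\ell+1}<\infty$, so $\xi_\ell\to0$.

Now take $\theta=1-\varepsilon\eta$. By compactness and Lemma 3, $T_\theta<\infty$ almost surely. The Markov property at $T_\theta$ shows that monopoly has probability at least $1-\varepsilon$, and $\varepsilon$ was arbitrary.

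Finally, with positive probability every committee comes entirely from $w$ until $x_w>\theta$. So $w$ wins with positive probability. ∎

The next lemma adapts the discrete-logarithm martingale of Laslier and Laslier [14] to fractional payments.

**Lemma 5 (Persistence).** *Let $x^*$ be a point of the simplex such that $\Psi(x):=x^*\cdot g(x)-1\ge0$ on the simplex. Then almost surely $\sum_\ell\Psi(x^\ell)/s_\ell<\infty$, and $\inf_\ell x_u^\ell>0$ whenever $x_u^*>0$.*

*Proof.* The digamma function $\psi$ is concave and satisfies $\psi(a+1)-\psi(a)=1/a$ and $\psi'(a)\ge1/a$. Hence
$$V_\ell:=\sum_ux_u^*\big(\psi(s_\ell)-\psi(Z_u^\ell)\big)\ \ge\ \sum_ux_u^*\ln(1/x_u^\ell)\ \ge\ 0 .$$
Since $\Delta_u\in[0,1]$, concavity gives $\psi(Z_u+\Delta_u)-\psi(Z_u)\ge\Delta_u/Z_u$. So the drift of $V_\ell$ is at most $-\Psi(x^\ell)/s_\ell$. It follows that $V_\ell$ is almost surely bounded and that $\mathbb E\sum_\ell\Psi(x^\ell)/s_\ell\le V_0$. ∎

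### 4.2 Divergence Computation

Consider first two proposers. An attestor votes for a proposer at $u$ against one at $v$ with probability $p_{uv}(x)=\sum_wx_w\pi^w_{uv}$. For a sharing rule $\varphi$, let $\Phi(p)=\mathbb E\,\varphi(\mathrm{Bin}(n,p))$. Then $\Phi(p)+\Phi(1-p)=1$, and
$$g_u(x)=1-\rho+2\rho\sum_vx_v\Phi(p_{uv}).\tag{3}$$

**Lemma 6.** *For two proposers and any sharing rule,*
$$D(x)=\rho\sum_{u\ne v}x_ux_v\,\Phi'(p_{uv})\,\big(\pi^u_{uv}+\pi^v_{vu}-1\big).$$
*In particular, 2-Prop has $D(x)\ge\rho h\,(1-\|x\|_2^2)$.*

*Proof.* The derivative of $\sum_vx_v\Phi(p_{uv})$ in the direction $e_u-x$ is
$$\Big[\tfrac12-\sum_vx_v\Phi(p_{uv})\Big]+\sum_vx_v\Phi'(p_{uv})(\pi^u_{uv}-p_{uv}).$$
Multiply by $2\rho x_u$ and sum over $u$. The brackets sum to zero because $\Phi(p_{uv})+\Phi(p_{vu})=1$. In the remaining sum, average the terms $(u,v)$ and $(v,u)$, using $p_{uv}+p_{vu}=1$ and $\Phi'(p_{uv})=\Phi'(p_{vu})$. The diagonal terms vanish. For 2-Prop, $\Phi'\equiv1$. ∎

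For $m$-Prop, let $G_w=\sum_vx_v\bar F_{vw}$ be the survival function of a random rival's latency to $w$. Then
$$g_u(x)=1-\rho+\rho m\sum_wx_w\int f_{uw}G_w^{m-1}.\tag{4}$$

**Lemma 7.** *For $m$-Prop,*
$$D(x)=\rho\,m(m-1)\sum_{u,w}x_ux_w\int f_{uw}\,G_w^{m-2}\,(\bar F_{uw}-\bar F_{ww}).$$

*Proof.* Differentiating the factors $G_w^{m-1}$ in (4) contributes
$$\rho\,m(m-1)\sum_{u,w}x_ux_w\int f_{uw}G_w^{m-2}(\bar F_{uw}-G_w).$$
Since $\sum_ux_uf_{uw}=-G_w'$, differentiating the weights $x_w$ contributes
$$\rho m\sum_wx_w\int(G_w-\bar F_{ww})'\,G_w^{m-1}
=\rho\,m(m-1)\sum_{u,w}x_ux_w\int f_{uw}G_w^{m-2}(G_w-\bar F_{ww}).$$
Here we integrated by parts, using that $G_w-\bar F_{ww}$ vanishes at $0$ and $\tau_1$. Adding the two contributions gives the claim. ∎

*Intuition behind $D$.* Extra stake at a site brings nearby attestors, who help its proposers. It also brings nearby rivals, who compete for the same votes. With two proposers the second effect averages to zero. With more proposers it need not, but under strong home advantage the first effect outweighs it.

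### 4.3 Long-Run Analysis

#### 4.3.1 Stake-Weighted Voters

**Theorem 1 (Collapse).** *On every network with home advantage $h>0$, prompt play of 2-Prop leads almost surely to monopoly, and each site wins with positive probability. For $\theta\in[1/2,1)$ and every $\ell$,*
$$\Pr(T_\theta>\ell)\le e^{((n+2)^4+1)/S}\,\big[QS(1+\ln(S+\ell))\big]^{N-1}\Big(\frac S{S+\ell}\Big)^{\rho h(1-\theta)}.$$

*Proof.* By Lemma 6, $D(x)\ge\rho h(1-\max_ux_u)$. By (3), $g_v(e_w)=1-\rho+2\rho\pi^w_{vw}\le1-\rho h$ for $v\ne w$. Apply Lemmas 3 and 4. ∎

The theorem includes networks that are homogeneous for $x^0$, on which no proposer starts with a better latency distribution than any other. The bound depends on the latencies only through $h$. The next result shows that its time scale has the right order.

**Theorem 2 (Time to a majority).** *Fix $N\ge3$, $n$, $\rho$, $Q$, $h>0$ and $\varepsilon\in(0,1/2]$. Under prompt play of 2-Prop, the following hold with probability tending to one as $S\to\infty$.*

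*(i) Uniformly over networks with home advantage at least $h$, and over initial allocations,*
$$t(T_{1/2})\le(1+\varepsilon)\,\frac{2(N-1)}{\rho h}\,\ln S .$$

*(ii) On an equidistant network with home advantage $h$ and equal initial stakes,*
$$t(T_{1/2})\ge(1-\varepsilon)\,\frac{N}{2\rho h}\,\ln S .$$

*Proof Intuition.* Part (i) follows from the tail bound. In part (ii), sampling noise of order $S^{-1/2}$ is amplified at rate about $\rho h/N$. The full proof is in Appendix A.2.

**Theorem 3 (Other rules and more proposers).** *Assume home advantage and prompt play.*

*(i) With two proposers, every nonconstant sharing rule leads almost surely to monopoly. Under the equal split, every share converges almost surely to a positive limit.*

*(ii) If the home advantage is strong, $m$-Prop leads almost surely to monopoly for every $m\ge2$.*

*Proof.* (i) We have $\Phi'(p)=n\,\mathbb E[\varphi(K+1)-\varphi(K)]$ with $K\sim\mathrm{Bin}(n-1,p)$. For nonconstant $\varphi$, this is nonnegative on $[0,1]$ and positive on $(0,1)$. If $u\neq v$ and $x_u,x_v>0$, then $x_u/2\le p_{uv}\le1-x_v/2$. So Lemma 6 gives $D>0$ away from the vertices. Also $\Phi(\pi^w_{vw})<\Phi(1/2)=1/2$ for $v\ne w$, so $g_v(e_w)<1$. Lemma 4 applies.

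For the equal split, $g\equiv1$, so the shares are bounded martingales. Lemma 5 with uniform $x^*$ shows that their limits are positive.

(ii) All the integrands in Lemma 7 are nonnegative. For $u\ne w$,
$$\int f_{uw}(\bar F_{uw}-\bar F_{ww})=\tfrac12-\pi^w_{uw}\ge\tfrac h2 .$$
So there is a set of positive measure on which $f_{uw}>0$ and $\bar F_{uw}>\bar F_{ww}$. If $x_u,x_w>0$, then $G_w\ge x_u\bar F_{uw}>0$ on this set, and hence $D(x)>0$. The same set gives
$$m\int f_{uw}\bar F_{ww}^{m-1}<m\int f_{uw}\bar F_{uw}^{m-1}=1,$$
which says that $g_u(e_w)<1$. Lemma 4 applies. ∎

The equal split ignores the votes. Under it, when $c>0$, a proposer with slack before the deadline gains by waiting. Thus every sharing rule that rewards arriving first leads to monopoly.

#### 4.3.2 Fixed Jury

With a fixed jury, the yield becomes
$$g_u(x)=1-\rho+\rho m\sum_wy_w\int f_{uw}G_w^{m-1}.\tag{5}$$

**Theorem 4 (Self-correction).** *Let $m\ge3$ and let the sites be distinguishable. For the yield (5), there is a unique $x^*$ in the simplex with $g_u(x^*)\le1$ for all $u$. Under prompt play of fixed-jury $m$-Prop, $x^\ell\to x^*$ almost surely from every initial allocation. Moreover:*

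*(i) if the network is homogeneous for $y$, then $x^*=y$;*

*(ii) if $h=1$, then $x_u^*\ge y_u-1/m$ for every $u$.*

*Proof Intuition.* Extra stake no longer brings friendly voters, but for $m\ge3$ it still brings rivals who split a site's votes. This gives a restoring force, and Lemma 5 turns it into convergence. The full proof is in Appendix A.3.

Both changes are needed. Three proposers without a fixed jury still collapse under strong home advantage, by Theorem 3. Two proposers with a uniform fixed jury have $g\equiv1$ on an equidistant network. The limit then has mean $x^0$, so an initial imbalance is not corrected. Lemma 1 holds for all voter locations, so on the networks it covers, the repair preserves the prompt equilibrium.

## 5 Further Discussion

Restaking is slow. In the worst case of Theorem 2, the stake grows by a factor $S^{\Theta(N/(\rho h))}$ before a majority appears, so these results do not predict an imminent takeover. Stake can also move because delegators imitate those with higher yields. The usual model of this is the replicator equation [15], whose speed is not tied to issuance. It has the same outcome.

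**Proposition 1 (Yield chasing).** *Let $g$ be the yield of prompt 2-Prop on a network with home advantage. For Lebesgue-almost every initial point, the solution of $\dot x_u=x_u(g_u(x)-1)$ converges to a vertex.*

*Proof.* In the coordinates $a_u=\ln(x_u/x_N)$, $u<N$, the velocity $g_u-g_N$ is bounded. Since $\partial x/\partial a_u=x_u(e_u-x)$ and $\sum_{u\le N}x_u(e_u-x)=0$, the divergence of this velocity field is $D$.

Fix $\theta<1$ and a bounded box. Let $E$ be the set of points in the box whose trajectories satisfy $\max_ux_u\le\theta$ forever. By Liouville's formula and Lemma 6, the image of $E$ at time $t$ has volume at least $e^{\rho h(1-\theta)t}\,\mathrm{vol}(E)$. This image lies in a box of volume $O(t^{N-1})$, so $\mathrm{vol}(E)=0$.

Almost every trajectory therefore reaches $x_w>\theta$ for some $w$. For $\theta$ close to one, $g_v\le1-\rho h/2$ in that region for all $v\ne w$. Hence $1-x_w$ decays exponentially from then on. ∎

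**Scope.** We assume honest votes, a constant reward and fixed latencies. The results do not cover proposers whose delays change with the stake distribution. The repair requires jurors to stay in place and to vote honestly without payment. On a very heterogeneous network, $x^*$ can still be concentrated at a well-connected hub.

## 6 Related Work

**Timing Games.** Schwarz-Schilling et al. [2] formalize timing games and remark that latency races between proposers are centralizing. Alpturer, Babel and Saraf [3] reward timeliness in responsive protocols and find a small gap between well and poorly connected validators at a fixed stake distribution. Neither these papers nor [1] analyze the feedback through restaking.

**Geographic Decentralization.** Babel, Milionis and Xue [4] study concurrent proposers who choose locations on an interval to attract users. When at least four proposers also serve as attesters, the pure equilibria of their basic model are exactly the co-located profiles. They note that co-location remains an equilibrium in any metric space. They also show that an exogenous attester distribution can restore dispersion, which anticipates our fixed jury.

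Their payoffs differ from ours, so neither result formally implies the other. Theorem 1 excludes every decentralized long-run behavior, stationary or not, on arbitrary networks with home advantage. Moallemi et al. [5] identify an opposing force, dispersed information, which our model omits.

**Compounding and Urns.** Stake under neutral rewards is analyzed through Pólya urns and martingales in [6, 7]. Goel and Lee [8, 9] study urns in which sampled participants decide in triads, for single-peaked preferences and median graphs. On an equidistant network our drift is a multiple of the 3-majority drift, for which convergence times linear in the number of opinions, up to a logarithm, are known [12]. Our upper bound allows arbitrary preferences of third sites between two proposers.

**Volume Arguments.** Liouville's formula is a classical tool for replicator dynamics [15]. Cheung and Piliouras [16] use volume expansion to show that learning dynamics are pushed towards extreme strategies, and Proposition 1 follows that idea. Lemmas 2 and 3 give a stochastic version that holds from every initial state, including exact equilibria of the mean dynamics. We are not aware of an earlier version of these lemmas.

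**Three Competitors.** Laslier and Laslier [14] show, for a different urn driven by a fixed tournament, that comparing three alternatives gives convergence while comparing two need not. Theorem 4 uses their martingale method. Its additional step is to show that (5) is a strictly stable game in the sense of Hofbauer and Sandholm [17]. Part (ii) parallels a bound of Frongillo et al. [13] for symmetric equilibria of position games.

## 7 Conclusion

Even when 2-Prop removes every delay, its reward rule concentrates restaked rewards at one site on every network with home advantage in our model. The cause is that the same stake selects the competitors and their judges. A fixed jury with three proposers removes this feedback and, for distinguishable sites, makes the long-run allocation independent of the initial one. It remains open whether collapse persists under arbitrary equilibrium delays, and how a permissionless protocol can keep a jury geographically fixed.

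## A Main Proofs

### A.1 Volume Estimates

**Proof of Lemma 2.** Put $x=Z/s$. For $Z-\Delta\in\Lambda_{\ell-1}$,
$$P(Z-\Delta,Z)=\sum_\sigma\kappa(\Delta\mid\sigma)\,\frac{\prod_u(Z_u-\Delta_u)^{k_u}}{(s-1)^r}.$$
Sites outside $\sigma$ have $\Delta_u=0$, so
$$\frac{\nu(Z-\Delta)P(Z-\Delta,Z)}{\nu(Z)}=\Big(1-\frac1s\Big)^{1-r}\sum_\sigma x^\sigma\kappa(\Delta\mid\sigma)\prod_{u:\,k_u\ge2}\Big(1-\frac{\Delta_u}{Z_u}\Big)^{k_u-1}.$$
Since $\Delta_u\le1\le Z_u$, the right side is nonnegative for every payment vector $\Delta$, including those with $Z-\Delta\notin\Lambda_{\ell-1}$. Summing it over all $\Delta$ therefore gives an upper bound.

Let $I_i$ be the indicator that $\sigma_i\in\{\sigma_1,\dots,\sigma_{i-1}\}$, and let $\zeta_i=I_i\Delta_{\sigma_i}/Z_{\sigma_i}\in[0,1]$. We obtain
$$\frac{\sum_{Z'}\nu(Z')P(Z',Z)}{\nu(Z)}\le\Big(1-\frac1s\Big)^{1-r}\,\mathbb E_x\prod_{i=1}^r(1-\zeta_i).\tag{6}$$

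We bound the product by Bonferroni's inequality,
$$\prod_i(1-\zeta_i)\le1-\sum_i\zeta_i+\sum_{i<j}\zeta_i\zeta_j .$$
By (2), the first-order term is
$$\mathbb E_x\sum_i\zeta_i=\frac1s\sum_u\frac{\mathbb E_x[(k_u-1)\Delta_u]}{x_u}=\frac{r-1+D(x)}s .$$

For the second-order term, note that $\zeta_i\le I_i/(s\,x_{\sigma_i})$. The conditional expectation of $I_i/x_{\sigma_i}$ given $\sigma_1,\dots,\sigma_{i-1}$ is the number of distinct sites among them, which is at most $i-1$. Conditioning successively gives
$$\mathbb E_x\sum_{i<j}\zeta_i\zeta_j\le\frac1{s^2}\sum_{i<j}(i-1)(j-1)\le\frac{r^4}{8s^2}.$$

As $s\ge2$, we have $(1-1/s)^{-1}\le\exp(1/s+1/s^2)$. Together with $1+a\le e^a$, this bounds the right side of (6) by
$$\exp\Big(-\frac{D(x)}s+\frac{r-1+r^4/8}{s^2}\Big)\le\exp\Big(-\frac{D(x)}s+\frac{r^4}{s^2}\Big).\qquad∎$$

**Proof of Lemma 3.** Let $\mu_\ell(Z)=\Pr(Z^\ell=Z,\ T_\theta>\ell)$. Then $\mu_0\le\nu/\nu(Z^0)$. For $\ell\ge1$, the value $\mu_\ell(Z)$ is zero unless $\max_uZ_u\le\theta s_\ell$, in which case it equals $\sum_{Z'}\mu_{\ell-1}(Z')P(Z',Z)$. Lemma 2 and induction give
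$$\mu_\ell(Z)\le\frac{\nu(Z)}{\nu(Z^0)}\exp\sum_{j=1}^\ell\Big(-\frac\beta{s_j}+\frac{r^4}{s_j^2}\Big)\le\frac{\nu(Z)}{\nu(Z^0)}\,e^{-\beta t(\ell)+(r^4+1)/S}.\tag{7}$$
The last step uses $\sum_j1/s_j\ge t(\ell)-1/S$, $\sum_j1/s_j^2\le1/S$ and $\beta\le1$.

Each $Z\in\Lambda_\ell$ has a coordinate $Z_w\ge s_\ell/N$. Then $\nu(Z)\le N/\prod_{u\ne w}Z_u$, and the coordinates other than $w$ determine $Z$. For each $u$,
$$\sum_{j=0}^{Q\ell}\frac1{Z_u^0+j/Q}\le1+Q\ln(1+\ell)\le Q(1+\ln s_\ell).$$
Summing over the $N$ choices of $w$ gives
$$\sum_{Z\in\Lambda_\ell}\nu(Z)\le N^2\,[Q(1+\ln s_\ell)]^{N-1}.$$
By the AM–GM inequality, $1/\nu(Z^0)\le S^{N-1}/N^N\le S^{N-1}/N^2$. Summing (7) over $\Lambda_\ell$ proves the stated bound. The bound tends to zero as $\ell\to\infty$, because $e^{-\beta t(\ell)}=(S/s_\ell)^\beta$. ∎

### A.2 Time to a Majority

**Proof of Theorem 2.** (i) Let $\ell$ be the largest integer with $t(\ell)\le2(1+\varepsilon)(N-1)\ln S/(\rho h)$. Then $t(\ell)$ is within $1/S$ of this value. Theorem 1 with $\theta=1/2$ gives
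$$\Pr(T_{1/2}>\ell)=O\big((\ln S)^{N-1}S^{-\varepsilon(N-1)}\big),$$
where the constant depends only on the fixed parameters.

(ii) On an equidistant network $p_{uv}=\frac12+\frac h2(x_u-x_v)$. So (3) gives $g_u=1+\rho h(x_u-\|x\|_2^2)$.

Put $b^\ell=x^\ell-(1/N,\dots,1/N)$. Then $b^0=0$ and $b^{\ell+1}=b^\ell+(\Delta-x^\ell)/s_{\ell+1}$. Let $T$ be the first $\ell$ with $\|b^\ell\|_2>\varepsilon/N$. Before time $T$ every share is at most $(1+\varepsilon)/N\le1/2$, so $T\le T_{1/2}$.

Write $\lambda=\rho h(1+\varepsilon)/N$. Before time $T$,
$$b\cdot\mathbb E_x[\Delta-x]=\rho h\Big(\sum_ux_u^3-\|x\|_2^4\Big)\le\rho h\sum_ux_ub_u^2\le\lambda\|b\|_2^2 .$$
The first inequality holds because the expression in parentheses is the variance of $x_U$ for $U\sim x$, which is at most $\mathbb E(x_U-1/N)^2$.

Since $\|\Delta-x\|_2^2\le2$, the sequence $a_\ell=\mathbb E\|b^{\ell\wedge T}\|_2^2$ satisfies
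$$a_{\ell+1}\le\Big(1+\frac{2\lambda}{s_{\ell+1}}\Big)a_\ell+\frac2{s_{\ell+1}^2}.$$
Hence $a_\ell\le(2/S)e^{2\lambda t(\ell)}$. Let $\ell$ be the largest integer with $t(\ell)\le(1-\varepsilon)N\ln S/(2\rho h)$. Markov's inequality gives
$$\Pr(T\le\ell)\le\frac{N^2a_\ell}{\varepsilon^2}\le\frac{2N^2}{\varepsilon^2}\,S^{-\varepsilon^2}\longrightarrow0.\qquad∎$$

### A.3 Fixed Jury

**Proof of Theorem 4.**

*Strict monotonicity.* Let $x\ne\tilde x$ be points of the simplex, and put $b=x-\tilde x$. For $\lambda\in[0,1]$, define
$$H_w=\sum_ub_u\bar F_{uw},\qquad G_{w,\lambda}=\sum_u(\tilde x_u+\lambda b_u)\bar F_{uw}.$$
The function $H_w$ is absolutely continuous and vanishes at $0$ and $\tau_1$. By (5) and integration by parts,
$$\begin{aligned}
b\cdot\big(g(x)-g(\tilde x)\big)
&=-\rho\,m(m-1)\sum_wy_w\int_0^1\Big(\int H_w'H_w\,G_{w,\lambda}^{m-2}\Big)d\lambda\\
&=-\frac{\rho\,m(m-1)(m-2)}2\sum_wy_w\int_0^1\Big(\int H_w^2\,G_{w,\lambda}^{m-3}\,|G_{w,\lambda}'|\Big)d\lambda\ \le\ 0 .
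\end{aligned}\tag{8}$$

Suppose equality holds. Since $y$ has full support, there is a $\lambda\in(0,1)$ at which the inner integral vanishes for every $w$. With $C=1/\min(\lambda,1-\lambda)$, we have $|b_u|\le C(\tilde x_u+\lambda b_u)$. Therefore $|H_w|\le CG_{w,\lambda}$ and $|H_w'|\le C|G_{w,\lambda}'|$.

It follows that $|H_w|^{m-1}|H_w'|=0$ almost everywhere. So $|H_w|^m$ is constant, and $H_w\equiv0$. Then $\sum_ub_uf_{uw}=0$ almost everywhere for every $w$, which contradicts distinguishability. Hence (8) is strict.

*Existence and uniqueness.* Apply Kakutani's theorem to the correspondence $x\mapsto\arg\max_{x'}x'\cdot g(x)$ on the simplex. A fixed point $x^*$ satisfies $g_u(x^*)\le x^*\cdot g(x^*)=1$ for all $u$. For $x\ne x^*$,
$$\Psi(x)=(x^*-x)\cdot g(x)=(x^*-x)\cdot g(x^*)-(x-x^*)\cdot\big(g(x)-g(x^*)\big)>0,$$
because the first term is nonnegative and (8) is strict. Any point at which all yields are at most one has $\Psi\le0$, so it equals $x^*$.

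*Convergence.* By Lemma 5, $\sum_\ell\Psi(x^\ell)/s_\ell<\infty$ almost surely. Fix such a trajectory and $\varepsilon>0$, and use the maximum norm. Outside the open $\varepsilon$-ball around $x^*$, we have $\Psi\ge\gamma$ for some $\gamma>0$. Since $\sum_\ell1/s_\ell=\infty$, the trajectory visits this ball infinitely often.

Step $\ell$ has length at most $1/s_\ell$. So every passage from distance at least $2\varepsilon$ into the ball contributes at least $\gamma\varepsilon$ to the sum. There can be only finitely many such passages, and the trajectory eventually stays within $2\varepsilon$ of $x^*$. Thus $x^\ell\to x^*$.

*Part (i).* Let $f=\sum_wy_wf_{uw}$, with survival function $\bar F$. At $x=y$, symmetry gives $G_w=\sum_vy_v\bar F_{wv}=\bar F$. Hence $g_u(y)=1-\rho+\rho m\int f\bar F^{m-1}=1$ for every $u$, and $x^*=y$.

*Part (ii).* If $h=1$, then for all $v\ne u$ we have $\bar F_{vu}=1$ at almost every point where $f_{uu}>0$. Write $a=x_u^*$, and keep only the term $w=u$ in the inequality $g_u(x^*)\le1$. For $a>0$ this gives
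$$1\ \ge\ my_u\int f_{uu}\,(1-a+a\bar F_{uu})^{m-1}=y_u\,\frac{1-(1-a)^m}{a}\ \ge\ \frac{my_u}{1+ma},$$
where we used $(1-a)^m\le1/(1+ma)$. For $a=0$, the first inequality reads $1\ge my_u$. In both cases $a\ge y_u-1/m$. ∎
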